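# Optimal Min-Max Reformulations for Distributed AUC Maximization with General Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many auxiliary variables the machines must share in order to split AUC maximization into local problems. For the square loss, two primal variables and one dual variable suffice. For the hinge loss with margin $\kappa$ and scores in $[0,1]$, we prove that the least possible error of a convex-concave reformulation with $m$ primal and $n\ne m$ dual variables is exactly
$$\frac{1-\kappa}{8(\min(m,n)+1)^2}.$$
The lower bound holds even if each machine builds its objective nonlinearly from all of its data. The matching reformulation is explicit, processes one example at a time, preserves convexity, and extends to every Lipschitz convex loss. It reaches accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ variables. For the hinge loss, the known polynomial approach needs $\Omega(\epsilon^{-1})$ variables, and any approach that first approximates the pairwise loss needs $\Omega(\epsilon^{-2/3})$. We also determine the optimal order for the squared hinge and logistic losses.

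## 1. Introduction

AUC surrogates compare a positive example with a negative one, and in distributed learning the two are often stored apart. The CoDA algorithm of Guo et al. (2020) avoids such comparisons by using the min-max form of the square loss (Ying et al., 2016). Three auxiliary scalars $(a,b,\alpha)$ make the objective an average of local objectives, and the machines synchronize these scalars along with the model. Later work reduced the number of rounds (Yuan et al., 2021a) and allowed cyclic participation (Vangapally et al., 2026).

The reformulation itself has remained tied to quadratic losses, a limitation noted again by Chen et al. (2026). For other losses, distributed methods exchange the scores of individual examples (Guo et al., 2023; Vangapally et al., 2026). One can also replace the loss by a polynomial, but the resulting min-max problem is only weakly convex, even for linear models (Yang et al., 2020).

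We ask what a fixed budget of shared variables can achieve. **With $m$ primal and $n$ dual auxiliary variables, how accurately can a pairwise risk be written as the saddle value of an average of local objectives?**

**The key idea** is to leave the loss unchanged and compare each example with a small synthetic data set. The primal variables are the synthetic scores and the dual variables are their soft labels. The primal player then locates quantiles of the pooled scores, while the dual player locates points on the pooled ROC curve. Our contributions are the following.

- We give a per-example, convexity-preserving reformulation of every Lipschitz convex loss, with error $O(1/N^2)$ for $N$ auxiliary variables. The convergence bound for its proximal subproblems does not deteriorate with $N$.
- We prove that it is optimal for the hinge loss, including the constant when $N$ is odd. It is also asymptotically optimal for the excess risk of the selected model. Table 1 gives a comparison.
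- We show that accuracy $\epsilon$ takes $\Theta(\epsilon^{-1/3})$ variables for the squared hinge loss and $\Theta(\log(1/\epsilon))$ for the logistic loss.

**Table 1.** Error for the hinge loss with $N$ auxiliary variables. The first row follows from the degree being $O(N)$ and the lower bound of Bernstein (1914).

| Reformulation | Error | Preserves convexity |
|---|---|---|
| Polynomial (Yang et al., 2020) | $\Omega(1/N)$ | No |
| Exact form of any approximating loss (Proposition 1) | $\Omega(1/N^{3/2})$ | – |
| This paper | $\le(1-\kappa)/(2(N+1)^2)$ | Yes |
| Any reformulation, $N$ odd (Theorem 1) | $\ge(1-\kappa)/(2(N+1)^2)$ | – |

## 2. Related Work

**Decomposable AUC Objectives.** Liu et al. (2020) carried the square-loss reformulation over to deep networks. Calders and Jaroszewicz (2007) decoupled pairs by polynomial approximation. Yang et al. (2020), the closest work on upper bounds, obtained a min-max form for general losses from Bernstein polynomials. Other authors design new surrogates: Lyu and Ying (2018) use one threshold, Yuan et al. (2021b) constrain the dual variable, and Luo et al. (2025) bound the hinge risk through two moments. Eban et al. (2017) attach a threshold and a Lagrange multiplier to each of several anchor points on a performance curve. Our variables resemble theirs, and we borrow the word "anchor". These surrogates are not designed to converge to a prescribed pairwise risk.

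**Dimension Lower Bounds.** Frongillo and Kash (2021) and Finocchiaro et al. (2021) bound the dimension needed to elicit a statistic exactly by minimizing an expected loss. Like them, we compare distributions that share an optimizer. Our setting adds a maximizing player, nonlinear local objectives and approximation error. The Borsuk–Ulam theorem is a standard tool for nonlinear widths (DeVore et al., 1989). The exchange argument in Proposition 2 comes from the theory of message spaces (Mount and Reiter, 1974).

## 3. Preliminaries and Notations

A model assigns a score $h(\mathbf w;\mathbf x)\in[0,1]$ to each example. For a fixed $\mathbf w$, machine $k\in\{1,\dots,K\}$ holds a distribution $D_k$ of pairs (score, label). The average of the $D_k$ has a known positive ratio $p\in(0,1)$. Let $P$ and $Q$ be its distributions of positive and negative scores. The pairwise risk is
$$R=R(P,Q)=\iint \ell(t-s)\,dP(s)\,dQ(t).$$
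The hinge loss is $\ell(z)=(\kappa+z)_+$ with $0\le\kappa<1$. For $\kappa\ge1$ it is affine on $[-1,1]$ and needs no auxiliary variable.

**Definition 1.** A *reformulation of type $(m,n)$* consists of nonempty compact convex sets $U\subset\mathbb R^m$ and $A\subset\mathbb R^n$, and a function $f(u,\alpha;D)$ that is convex in $u\in U$ and concave in $\alpha\in A$. It must be jointly continuous when $D$ ranges over the distributions on any fixed finite set. Its *value* is
$$V(D_1,\dots,D_K)=\min_{u\in U}\max_{\alpha\in A}\frac1K\sum_{k=1}^K f(u,\alpha;D_k).$$
Its *error* is the supremum of $|V-R|$ over all $K$ and all data with pooled positive ratio $p$. It is *convexity-preserving* if $f=\mathbb E_{(s,y)\sim D}F(u,\alpha;s,y)$ with $F$ jointly convex in $(u,s)$.

**Notations.** Let $\mathcal E_\ell(m,n)$ be the infimum of the error over all reformulations of type $(m,n)$. It is nonincreasing in $m$ and $n$. Throughout,
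$$N=m+n,\qquad r=\min(m,n).$$
We write $P(x)$ for the distribution function of $P$, and extend $R$ bilinearly to signed measures.

**Assumption 1.**
(i) $\ell$ is convex and $G$-Lipschitz on $[-1,1]$. We put $\Lambda=\ell'(1^-)-\ell'(-1^+)$.
(ii) On a compact convex set $W$, each $h(\cdot;\mathbf x)$ is $G_h$-Lipschitz and $L_h$-smooth.

**Remark:** Up to an affine normalization, the objective of Guo et al. (2020) is a convexity-preserving reformulation of the square loss, of type $(2,1)$ and error zero. Definition 1 permits much more. For example, a machine may use all of its local pairs. Part (ii) of the assumption is needed only in Theorem 2(ii).

## 4. Main Result and Theoretical Analysis

We begin with the construction. Under Assumption 1(i), we can write
$$\ell(z)=c_0+c_1z+\bar\ell(z),\qquad \bar\ell(z)=\Lambda\,\mathbb E(z+\xi)_+\qquad(|z|\le1).$$
Here $c_0+c_1z$ is the tangent at $-1$, and $-\xi$ has law $\ell''/\Lambda$ on $(-1,1)$. We leave aside the trivial case $\Lambda=0$. For the hinge loss, $c_0=c_1=0$, $\Lambda=1$ and $\xi=\kappa$. For any other loss, set $\kappa=0$ in the construction.

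Let $|m-n|\le1$ and $\rho=1/(N+1)$. For $0\le j\le m$, define the levels
$$\tau_j=(2j+1)\rho\ \text{ if }n=m+1,\qquad \tau_j=2j\rho\ \text{ otherwise}.$$
Put $\tau_{-1}=0$, $\tau_{m+1}=1$, $\omega_j=\tau_j-\tau_{j-1}$ and $\alpha_{-1}=\alpha_{m+1}=0$. The domains are
$$U=\{u:\ \kappa=u_0\le u_1\le\dots\le u_m\le u_{m+1}=1\},$$
$$A=\{\alpha:\ |\alpha_j-\alpha_{j-1}|\le\omega_j\ \text{ for }0\le j\le m+1\}.$$
A level $\tau_j\in\{0,1\}$ forces $\alpha_j=0$, which leaves exactly $n$ free dual coordinates.

Let $a_j=\tau_j+\alpha_j$ and $b_j=\tau_j-\alpha_j$. The increments $\Delta a_j=a_j-a_{j-1}$ and $\Delta b_j=b_j-b_{j-1}$ form two probability vectors. They are the weights of the anchor $u_j$ as a positive and as a negative example. The **anchor reformulation** is
$$\begin{aligned}F(u,\alpha;s,y)={}&\frac{\mathbb I_{[y=1]}}{p}\Big[\Lambda\sum_{j=0}^{m+1}\Delta b_j\,(u_j-s)_+-c_1s\Big]+\frac{\mathbb I_{[y=-1]}}{1-p}\Big[\sum_{j=0}^{m+1}\Delta a_j\,\bar\ell(s-u_j)+c_1s\Big]\\&-\Lambda\sum_{j=0}^m a_j(1-b_j)(u_{j+1}-u_j)+c_0-\frac{\Lambda(1-\kappa)\rho^2}{2}.\end{aligned}\tag{1}$$

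**Theorem 1.** *Let $\ell$ be the hinge loss.*

*(i) If $m\ne n$, then*
$$\mathcal E_\ell(m,n)=\frac{1-\kappa}{8(r+1)^2},$$
*and the anchor reformulation with $2r+1$ variables attains this error. If $m=n$, then*
$$\frac{1-\kappa}{8(r+1)^2}\le\mathcal E_\ell(m,n)\le\frac{1-\kappa}{8(r+1/2)^2}.$$

*(ii) Over any model class, a model that minimizes the anchor value with $2r+1$ variables has excess risk at most $\frac{1-\kappa}{4(r+1)^2}$. For every reformulation of type $(m,n)$, there are data on two machines and a class of two models for which a minimizer of $V$ has excess risk at least $\frac{1-\kappa}{4(r+2)^2}$.*

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) The anchor reformulation is convexity-preserving and has error at most $\frac{\Lambda}{2(N+1)^2}$.*

*(ii) Let $\psi(\mathbf w)=R(\mathbf w)+\lambda\|\mathbf w-\mathbf w_0\|^2$, where $\mathbf w_0\in W$ and $\lambda\ge GL_h$. The pooled anchor objective with this regularizer is convex in $(\mathbf w,u)$ and concave in $\alpha$. After $T$ steps of projected stochastic descent-ascent in a suitable weighted norm, with one example per machine per step, the averaged iterate satisfies*
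$$\mathbb E\,\psi(\bar{\mathbf w})-\min_W\psi\le\frac{\Lambda}{(N+1)^2}+\frac{C}{\sqrt T},$$
*where $C$ does not depend on $N$, $K$, $T$ or the allocation of the data.*

**Theorem 3.** *For $\ell(z)=(\kappa+z)_+^q$ with fixed $\kappa\in[0,1)$ and a fixed integer $q\ge1$, we have $\mathcal E_\ell(m,n)=\Theta(r^{-q-1})$ as $r\to\infty$. For $\ell(z)=\log(1+e^z)$, we have $\mathcal E_\ell(m,n)=e^{-\Theta(r)}$.*

We make three remarks on these results.

- First, Theorem 1 determines the number of variables needed for accuracy $\epsilon$ to within one. The number $\lceil\sqrt{(1-\kappa)/(2\epsilon)}\rceil-1$ suffices, and two fewer do not. With the three variables of CoDA, the best error is exactly $(1-\kappa)/32$.
- Second, both players are necessary. Without a dual variable, the error is at least $(1-\kappa)/8$, however many primal variables are shared.
- Finally, Theorem 2(ii) concerns the kind of proximal subproblem on which CoDA is built. For linear models we may take $\lambda=0$, which gives the AUC problem itself. In both cases $N\approx T^{1/4}$ shared scalars suffice, and no individual scores are exchanged.

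The next two results explain why earlier approaches fall short, and show that giving the machines different rules helps little.

**Proposition 1.** *Suppose the value of a reformulation always equals $\iint g\,dP\,dQ$ for some continuous kernel $g(s,t)$. Then its error for the hinge loss is at least $\frac{1-\kappa}{\sqrt3\pi^2}(r+1)^{-3/2}$.*

**Proposition 2.** *Let one machine hold the positive examples and another the negative examples, and let each use its own function $f$ in Definition 1. Then the error for the hinge loss is at least $\frac{1-\kappa}{4(N+1)^2}$.*

### 4.1. Analysis

The argument rests on three lemmas, and all proofs are in the Appendix. The first lemma is an exact formula for the error of the anchors.

**Lemma 1.** *Let $\bar f$ be the pooled expectation of (1), and let $\tilde Q$ be the law of $t+\xi$ with $t\sim Q$ independent of $\xi$. Then*
$$\bar f(u,\alpha)=R+\Lambda E(u,\alpha)-\frac{\Lambda(1-\kappa)\rho^2}{2},\qquad E(u,\alpha)=\sum_{j=0}^m\int_{u_j}^{u_{j+1}}(P(x)-a_j)(\tilde Q(x)-b_j)\,dx.$$

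**Lemma 2.** *For all $P$ and $Q$, we have $0\le\min_u\max_\alpha E(u,\alpha)\le(1-\kappa)\rho^2$.*

**Remark:** The points $(P(x),\tilde Q(x))$ trace a reflected ROC curve. If the dual player puts every $(a_j,b_j)$ on this monotone curve, the two factors in $E$ have the same sign. If the primal player puts the anchors at pooled quantiles, the sum of the two factors is at most $2\rho$ in absolute value, so their product is at most $\rho^2$. The proof uses the rotation of monotone curves due to Minty (1962).

For the lower bounds, consider a linear space of pairs $(\sigma,\nu)$ of finitely supported signed measures on $[0,1]$, each of total mass zero. We call it *$\gamma$-negative* if
$$R(\sigma,\nu)\le-\gamma\quad\text{whenever}\quad\max(\|\sigma\|_1,\|\nu\|_1)=2.$$

**Lemma 3.** *Let $R$ be the risk of any kernel $g(s,t)$, and fix a reformulation of type $(m,n)$.*

*(a) If there is a $\gamma$-negative space of dimension $r+1$, the error is at least $\gamma/8$.*

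*(b) If there is one of dimension $r+2$, there are two-machine configurations $\mathbf D,\mathbf D'$ with $V(\mathbf D)\le V(\mathbf D')$ and $R(\mathbf D)\ge R(\mathbf D')+\gamma/4$. Every machine in them has positive ratio $p$.*

**Remark:** With too few primal variables, two very different data sets share an optimal $u$. When they are placed on two machines, the saddle value is at most the average of their separate values. The true risk exceeds the average of their separate risks, because of the pairs that cross machines.

## 5. Examples

Our results are theoretical, and we report no experiments. We instead write out the smallest optimal reformulations of the hinge loss, taking $\kappa=0$.

- **One primal variable.** The value is $\min_u[\mathbb E_P(u-s)_++\mathbb E_Q(t-u)_+]-\frac18$. This is a class-balanced version of the objective of Lyu and Ying (2018). By Theorem 1, it is optimal among all reformulations without dual variables.

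- **One dual variable.** The value is $\frac14(1-\mathbb E_Ps+\mathbb E_Qt)^2-\frac18$. Up to normalization, this is the term produced by $\alpha$ in the square-loss reformulation.

- **Two primal variables and one dual variable.** For $0\le u_1\le u_2\le1$ and $a\in[0,1]$, the objective is
$$\mathbb E_P\big[(1-a)(u_1-s)_++a(u_2-s)_+\big]+\mathbb E_Q\big[a(t-u_1)_++(1-a)(t-u_2)_+\big]-a^2(u_2-u_1)-\tfrac1{32}.$$
The risk is $8/32$ for $P=Q=\frac12\delta_0+\frac12\delta_1$ and $6/32$ for $P=Q=\frac14\delta_0+\frac34\delta_1$. The saddle value is $7/32$ in both cases, so the error $1/32$ occurs with both signs.

## 6. Conclusion

We have determined the trade-off between accuracy and the number of shared variables in min-max reformulations of distributed AUC maximization. Two questions remain open. For $m=n$, our hinge bounds differ by a factor $1+O(1/r)$. We also do not know whether the faster rates of Theorem 3 can be reached while preserving convexity. Our results concern the size of the reformulation, and we do not claim a reduction in the number of communication rounds.

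## A. Proof of Theorem 1

*Upper bounds.* Appendix B verifies that (1) satisfies Definition 1. By Lemmas 1 and 2, its error is at most $(1-\kappa)\rho^2/2$. If $m\ne n$, use it with type $(r,r+1)$ or $(r+1,r)$, so that $\rho=1/(2r+2)$. If $m=n$, use type $(r,r)$, so that $\rho=1/(2r+1)$. A minimizer of $V$ has excess risk at most twice the error.

*Lower bounds.* Fix $d\ge1$ and let $t_j=j(1-\kappa)/d$ for $0\le j\le d$. For $x\in\mathbb R^{d+1}$ with $\sum_jx_j=0$, put
$$\sigma=\sum_jx_j\delta_{t_j+\kappa},\qquad\nu=\sum_jx_j\delta_{t_j},\qquad X_l=x_0+\dots+x_l.$$
These pairs form a space of dimension $d$, and
$$R(\sigma,\nu)=\frac{1-\kappa}{d}\sum_{l=0}^{d-1}\ \sum_{i\le l<j}x_ix_j=-\frac{1-\kappa}{d}\sum_{l=0}^{d-1}X_l^2.$$
Since $x_j=X_j-X_{j-1}$ and $X_{-1}=X_d=0$, we have $\|x\|_1\le2\sum_l|X_l|$. If $\|x\|_1=2$, the Cauchy–Schwarz inequality gives $\sum_lX_l^2\ge1/d$. The space is therefore $(1-\kappa)/d^2$-negative.

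Lemma 3(a) with $d=r+1$ completes part (i). For part (ii), take $\mathbf D,\mathbf D'$ from Lemma 3(b) with $d=r+2$. Give each example two features whose laws, given the machine and the label, are the score laws in $\mathbf D$ and $\mathbf D'$. Let each of two models output one of the features. The first model minimizes $V$ and has the stated excess risk. $\square$

## B. Proof of Theorem 2

(i) Since $\Delta a_j,\Delta b_j\ge0$, both brackets in (1) are convex in $(u,s)$. They are also affine in $\alpha$. The remaining terms are affine in $u$. They are concave in $\alpha$, because $u_{j+1}\ge u_j$ and
$$a_j(1-b_j)=\tau_j(1-\tau_j)+\alpha_j+\alpha_j^2.$$
The function $F$ is continuous, and the error bound follows from Lemmas 1 and 2.

(ii) Up to sign, each bracket has slopes in $s$ between $c_1$ and $c_1+\Lambda$, so it is $G$-Lipschitz in $s$. For $\theta\in[0,1]$, smoothness gives
$$|h(\theta\mathbf w+(1-\theta)\mathbf w')-\theta h(\mathbf w)-(1-\theta)h(\mathbf w')|\le\tfrac{L_h}2\theta(1-\theta)\|\mathbf w-\mathbf w'\|^2.$$
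Hence each bracket becomes convex in $(\mathbf w,u)$ after adding $\frac12GL_h\|\mathbf w\|^2$. Each has total weight one in the pooled objective, so $\lambda\ge GL_h$ suffices.

Parametrize $A$ by $d_j=\alpha_j-\alpha_{j-1}$, omitting indices with $\omega_j=0$, and use the Euclidean norm whose square is
$$\|\mathbf w\|^2+\sum_{j=1}^m\omega_ju_j^2+\sum_jd_j^2/\omega_j.$$
Since $\sum_j\omega_j=1$ and $|d_j|\le\omega_j$, the sets $U$ and $A$ have diameters at most $1$ and $2$.

Let $p_0=\min(p,1-p)$. Using $\Delta a_j+\Delta b_j=2\omega_j$, $0\le\bar\ell'\le\Lambda$, $0\le\bar\ell\le2\Lambda$ and $|\alpha_j|\le\frac12$ in (1), we get
$$|\partial_{u_j}F|\le4\Lambda\omega_j/p_0,\qquad|\partial_{d_j}F|\le4\Lambda/p_0,\qquad\|\partial_{\mathbf w}F\|\le GG_h/p_0.$$
Thus the diameter $\Omega$ of the domain and the dual-norm bound $M$ on the stochastic subgradients can be taken independent of $N$, $K$ and the data.

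For a convex-concave problem with these bounds, projected stochastic descent-ascent with step size $\Omega/(M\sqrt T)$ has expected duality gap $O(\Omega M/\sqrt T)$ at the averaged iterate (Nemirovski et al., 2009, Section 3). This gap bounds the suboptimality of $\bar{\mathbf w}$ for $V+\lambda\|\cdot-\mathbf w_0\|^2$. Replacing $V$ by $R$ costs at most twice the error in (i). $\square$

## C. Proof of Theorem 3

*Lower bound for powers of the hinge.* Let $H=\frac{1-\kappa}{(q+1)(r+1)}$ and $z_j=\kappa+j(q+1)H$. For $0\le j\le r$, put
$$\sigma_j=\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}\delta_{z_j+iH},\qquad\nu_j=\delta_{z_j-\kappa}-\delta_{z_j+H-\kappa}.$$
The measure $\sigma_j$ annihilates polynomials of degree at most $q$. So $z\mapsto\int(z-s)_+^q\,d\sigma_j(s)$ vanishes outside $(z_j,z_{j+1})$, and it equals $H^q$ at $z_j+H$. Hence $R(\sigma_i,\nu_j)=-H^q\,\mathbb I_{[i=j]}$.

For $(\sigma,\nu)=\sum_jx_j(\sigma_j,\nu_j)$, we get $R(\sigma,\nu)=-H^q\|x\|_2^2$ and $\max(\|\sigma\|_1,\|\nu\|_1)\le2^{q+1}\|x\|_1$. Lemma 3(a) applies with $\gamma=4^{-q}H^q/(r+1)$.

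*Upper bound for powers of the hinge.* In this part, let $t\in[0,2]$ denote a negative score shifted by $\kappa$, and let $Q$ be its law. Take knots $0=v_0\le\dots\le v_J=2$, with cells $I_j=[v_{j-1},v_j]$ of lengths $d_j$. Put
$$A_j=|I_j\cap[s,2]|,\qquad B_j=|I_j\cap[0,t]|,\qquad C_j=(v_{j-1}-s)_+.$$
Summing the increments of $z\mapsto(z-s)_+^q$ over the sets $I_j\cap[0,t]$ gives
$$(t-s)_+^q=\sum_{j=1}^J\Big[\sum_{i=1}^{q-1}\binom qiC_j^{q-i}B_j^i+(A_j+B_j-d_j)_+^q\Big].$$
Replace the last term by $(A_j/\sqrt{d_j})^q(B_j/\sqrt{d_j})^q$, with both factors zero when $d_j=0$. This changes it by at most $d_j^q$, and only when $s$ and $t$ both lie in the interior of $I_j$. The new kernel has the form $\langle\varphi(v,s),\chi(v,t)\rangle$ for continuous maps $\varphi,\chi$ into $\mathbb R^{qJ}$.

Let $\mu=\frac13(P+Q+\mathrm{Unif}[0,2])$ and
$$\Gamma(v)=\sum_{j=1}^{J-1}\big(\mathbb E_{z\sim\mu}(v_j-z)_+-jv_j/J\big).$$
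The uniform part contributes $\sum_{j<J}v_j^2/12$, so $\Gamma$ is $\frac16$-strongly convex. Its minimizer $v^*$ consists of the $j/J$-quantiles of $\mu$. Each open cell of $v^*$ has $\mu$-mass at most $1/J$, hence length at most $6/J$ and $P$-mass at most $3/J$. With $X(v)=\mathbb E_P\varphi$ and $Y(v)=\mathbb E_Q\chi$, it follows that
$$|\langle X(v^*),Y(v^*)\rangle-R|\le3\cdot6^qJ^{-q-1}.$$
By the Weierstrass theorem, we may take $\varphi,\chi$ to be polynomials at an additional cost of $J^{-q-1}$.

Now minimize over $(v,\zeta)$ and maximize over $(v',\beta)$ the function
$$\langle\beta,X(v)+Y(v)\rangle-\|\beta\|^2+\|\zeta\|^2-\langle\zeta,X(v)-Y(v)\rangle+M\big(\Gamma(v)-\Gamma(v')\big),\tag{2}$$
where $v,v'$ are knot vectors and $\zeta,\beta$ lie in a ball of radius $\sup\|\varphi\|+\sup\|\chi\|$.

This function is affine in $(P,Q)$, so it is an expectation over single examples. We include its data-free terms in every example's function. That function is concave in $(v',\beta)$. In $(v,\zeta)$, it is the sum of convex hinge terms, $M\sum_{j<J}v_j^2/12$, and a smooth function whose Hessian has $\zeta$-block $2I$ and is bounded independently of $M$. It is therefore convex for large $M$.

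Optimizing over $\zeta$, $\beta$ and $v'$ leaves
$$\min_v\big[\langle X(v),Y(v)\rangle+M(\Gamma(v)-\Gamma(v^*))\big].$$
Let $L$ be a Lipschitz constant of $v\mapsto\langle X(v),Y(v)\rangle$ valid for all $P,Q$. By strong convexity, this minimum is within $3L^2/M$ of $\langle X(v^*),Y(v^*)\rangle$. For large $M$, we obtain error $O(J^{-q-1})$ with fewer than $(q+1)J$ variables for each player.

*Logistic loss.* The loss is analytic near $[-1,1]$, so a polynomial of degree $r-1$ approximates it there within $e^{-\Omega(r)}$. Expanding in powers of $s$ writes this polynomial as $\langle\varphi(s),\chi(t)\rangle$ in $\mathbb R^r$. Then (2), without $v$ and $v'$, gives the upper bound.

For the lower bound, let $H=1/(r+1)$ and $\sigma=\nu=\sum_{j=0}^{r+1}x_j\delta_{jH}$ with $\sum_jx_j=0$. The Fourier transform of $\ell''$ is $\pi\omega/\sinh(\pi\omega)$. Integrating by parts in both variables and applying Plancherel's identity gives
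$$-R(\sigma,\sigma)=\frac1{2\pi}\int_{\mathbb R}\frac{\pi|\hat\sigma(\omega)|^2}{\omega\sinh(\pi\omega)}\,d\omega\ge\frac{H}{\sinh(\pi^2/H)}\cdot\frac1{2\pi}\int_{-\pi/H}^{\pi/H}|\hat\sigma|^2\,d\omega=\frac{\|x\|_2^2}{\sinh(\pi^2/H)}.$$
Lemma 3(a) applies with $\gamma=4/\big((r+2)\sinh(\pi^2(r+1))\big)$. $\square$

## D. Proof of Lemma 1

For compactly supported probability measures $\mu,\nu$, define
$$R_0(\mu,\nu)=\iint(t-s)_+\,d\mu(s)\,d\nu(t)=\int_{\mathbb R}\mu(x)(1-\nu(x))\,dx.$$
Then $R=c_0+c_1(\mathbb E_Qt-\mathbb E_Ps)+\Lambda R_0(P,\tilde Q)$.

Let $\hat P=\sum_j\Delta a_j\delta_{u_j}$ and $\hat Q=\sum_j\Delta b_j\delta_{u_j}$. Their distribution functions equal $a_j$ and $b_j$ on $[u_j,u_{j+1})$. The three sums in (1) therefore contribute
$$\Lambda\big[R_0(P,\hat Q)+R_0(\hat P,\tilde Q)-R_0(\hat P,\hat Q)\big]$$
to $\bar f$. Expanding the integrands shows that
$$R_0(P,\hat Q)+R_0(\hat P,\tilde Q)-R_0(\hat P,\hat Q)-R_0(P,\tilde Q)=\int_{\mathbb R}(P(x)-\hat P(x))(\tilde Q(x)-\hat Q(x))\,dx.$$
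The first factor vanishes outside $[0,1)$. If $\kappa>0$, then $\xi=\kappa$ and the second factor vanishes on $[0,\kappa)$. The integral is thus $E(u,\alpha)$. $\square$

## E. Proof of Lemma 2

Let $\tau(x)=\frac12(P(x)+\tilde Q(x))$ and $\beta(x)=\frac12(P(x)-\tilde Q(x))$. On $(u_j,u_{j+1})$, the integrand of $E$ equals
$$(\tau(x)-\tau_j)^2-(\beta(x)-\alpha_j)^2.\tag{3}$$

For the upper bound, choose
$$u_j=\min\big(1,\ \inf\{x\ge\kappa:\tau(x)\ge\tau_j-\rho\}\big),\qquad1\le j\le m.$$
The levels $\tau_0,\dots,\tau_m$ are spaced $2\rho$ apart, with $\tau_0\le\rho$ and $\tau_m\ge1-\rho$. Hence $|\tau(x)-\tau_j|\le\rho$ on $(u_j,u_{j+1})$ for every $0\le j\le m$. By (3), $E(u,\alpha)\le(1-\kappa)\rho^2$ for all $\alpha$.

For the lower bound, both distribution functions are nondecreasing, so $|\beta(x)-\beta(x')|\le|\tau(x)-\tau(x')|$ for all real $x,x'$. Thus $\beta=B\circ\tau$ for a 1-Lipschitz function $B$ on the range of $\tau$, with $B(0)=B(1)=0$. Extend $B$ to a 1-Lipschitz function on $[0,1]$ and set $\alpha_j=B(\tau_j)$. Then $\alpha\in A$, and (3) is nonnegative for all $x$ and $j$. So $E(u,\alpha)\ge0$ for all $u$. $\square$

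## F. Proof of Lemma 3

We use the Borsuk–Ulam theorem: a continuous map from a sphere centered at the origin of a $d$-dimensional normed space into $\mathbb R^{d-1}$ takes equal values at some antipodal pair.

Assume first that $m=r$. Let $S$ be the sphere $\max(\|\sigma\|_1,\|\nu\|_1)=2$ in the given space. For $\theta=(\sigma,\nu)\in S$, define the probability measures
$$P_\theta=\sigma_++(1-\|\sigma\|_1/2)\delta_0,\qquad Q_\theta=\nu_++(1-\|\nu\|_1/2)\delta_0.$$
They are supported on a common finite set and depend continuously on $\theta$. Moreover, $P_\theta-P_{-\theta}=\sigma$ and $Q_\theta-Q_{-\theta}=\nu$.

Let $D_\theta$ have these score laws and positive ratio $p$. Write $R_\theta,V_\theta$ for the risk and value of $(D_\theta,D_\theta)$, and $\bar R_\theta,\bar V_\theta$ for those of $(D_\theta,D_{-\theta})$. All four are continuous in $\theta$. By bilinearity,
$$\bar R_\theta-\tfrac12(R_\theta+R_{-\theta})=-\tfrac14R(\sigma,\nu)\ge\gamma/4.\tag{4}$$

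We next select a near-optimal $u$ continuously, by the partition-of-unity argument of Browder (1968). The function $\phi(u,\theta)=\max_\alpha f(u,\alpha;D_\theta)$ is convex in $u$ and continuous, with minimum $V_\theta$. Fix $\eta>0$. The open sets $\{\theta:\phi(u,\theta)<V_\theta+\eta\}$, indexed by $u\in U$, cover $S$. Take a finite subcover, indexed by points $u^i$, and a subordinate partition of unity $(\pi_i)$. By convexity, the continuous map $u(\theta)=\sum_i\pi_i(\theta)u^i$ satisfies $\phi(u(\theta),\theta)<V_\theta+\eta$.

Apply the Borsuk–Ulam theorem to $u(\theta)$ in case (a), and to $(u(\theta),R_\theta)$ in case (b). We obtain $\theta$ with $u(\theta)=u(-\theta)=:u$, and so
$$\bar V_\theta\le\tfrac12\big(\phi(u,\theta)+\phi(u,-\theta)\big)<\tfrac12(V_\theta+V_{-\theta})+\eta.$$
Let $\eta\to0$ and pass to a limit point in $S$. There
$$\bar V_\theta\le\tfrac12(V_\theta+V_{-\theta}),\tag{5}$$
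and in case (b) also $R_\theta=R_{-\theta}$.

Inequalities (4) and (5) show that twice the error is at least $\gamma/4$, which proves (a). For (b), choose the sign of $\theta$ so that $V_\theta\ge V_{-\theta}$. Then $\mathbf D=(D_\theta,D_{-\theta})$ and $\mathbf D'=(D_\theta,D_\theta)$ have the required properties.

Now assume $n=r$. By the minimax theorem, $-f$ with the players exchanged is a reformulation of type $(n,m)$ with value $-V$. The pairs $(\sigma,-\nu)$ form a $\gamma$-negative space for the kernel $-g$. The first case gives both conclusions, after exchanging $\mathbf D$ and $\mathbf D'$. $\square$

## G. Proof of Proposition 1

Let $g_0(s,t)=g(s,t)-g(s,0)-g(0,t)+g(0,0)$. Suppose some matrix $(g_0(s_i,t_j))_{i,j=0}^r$ is invertible. Put $\sigma_i=\delta_{s_i}-\delta_0$. Then suitable linear combinations $\nu_j$ of the measures $\delta_{t_l}-\delta_0$ satisfy $\iint g\,d\sigma_i\,d\nu_j=-\mathbb I_{[i=j]}$. The span of the pairs $(\sigma_i,\nu_i)$ is $\gamma$-negative for $g$ with some $\gamma>0$. This contradicts Lemma 3(a), since the error for $g$ is zero. Hence $g_0$ has rank at most $r$.

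Substitute $s=\kappa+(1-\kappa)x$ and $t=(1-\kappa)y$, which turns the hinge kernel into $(1-\kappa)(y-x)_+$ on $[0,1]^2$. View both kernels as bilinear forms on the mean-zero functions in $L^2[0,1]$. There $g$ agrees with $g_0$, so it has rank at most $r$. Integration by parts shows that the hinge form is diagonal in the basis $\sqrt2\cos(\pi jx)$, $j\ge1$, with entries $-(1-\kappa)/(\pi j)^2$.

Taking point masses for $P$ and $Q$ shows that the error is at least the supremum distance between the kernels. This is at least the Hilbert–Schmidt distance between the forms. By the Schmidt–Eckart–Young theorem, the latter is at least
$$(1-\kappa)\Big(\sum_{j>r}(\pi j)^{-4}\Big)^{1/2}\ge\frac{1-\kappa}{\sqrt3\pi^2}(r+1)^{-3/2}.\qquad\square$$

## H. Proof of Proposition 2

Absorbing the weights of the machines, write the value as
$$V(P,Q)=\min_u\max_\alpha\,[f_1(u,\alpha;P)+f_2(u,\alpha;Q)].$$
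For $\zeta\in\mathbb R^n$, define
$$g_1(u,\zeta;P)=\max_{\alpha\in A}[f_1-\langle\zeta,\alpha\rangle],\qquad g_2(u,\zeta;Q)=\max_{\alpha\in A}[f_2+\langle\zeta,\alpha\rangle].$$
Both functions are convex in $(u,\zeta)$ and continuous in the data. The minimax theorem on $\mathbb R^n\times A^2$, with $A^2$ compact, gives $V=\inf_{u,\zeta}(g_1+g_2)$.

Take the space of Appendix A with $d=N+1$, and define $P_\theta,Q_\theta$ as in Appendix F. The selection argument there applies to $g_1+g_2$ on the convex set $U\times\mathbb R^n\subset\mathbb R^N$. So for each $\eta>0$ there is a $\theta$ for which one point $(u,\zeta)$ is $\eta$-optimal for both $(P_\theta,Q_\theta)$ and $(P_{-\theta},Q_{-\theta})$. Evaluating the two crossed configurations at this point gives
$$V(P_\theta,Q_{-\theta})+V(P_{-\theta},Q_\theta)-V(P_\theta,Q_\theta)-V(P_{-\theta},Q_{-\theta})\le2\eta.$$
The same combination of risks equals $-R(\sigma,\nu)\ge(1-\kappa)/(N+1)^2$. Letting $\eta\to0$ shows that four times the error is at least $(1-\kappa)/(N+1)^2$. $\square$
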